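\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\abstractname}{Summary}
\newcommand{\M}{\mathcal M}
\newcommand{\Net}{\mathcal N}
\newcommand{\DN}{\mathcal D_{\!\mathcal N}}
\newcommand{\Dftl}{\mathcal D^{FtL}}
\newcommand{\T}{\mathcal T}
\newcommand{\Lp}{\mathcal L_p}
\newcommand{\HH}{\mathcal H}
\newcommand{\yb}{\mathbf y^\flat}
\newcommand{\ys}{\mathbf y^\sharp}
\newcommand{\vmax}{v_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Comparing traffic states under the rules of the road:\\ a sharp entropy law on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
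We study the effort needed to turn one traffic state into another on a network of single-lane roads. Vehicles must be driven forward, without overtaking, and no faster than the Follow-the-Leader model allows. For interchangeable vehicles the effort is bounded independently of the scale. For distinguishable vehicles it diverges, and we find its exact leading term. On every strongly connected network other than a ring, every rearrangement of $n$ vehicles of total length $\M$ can be completed in time $(1+o(1))\M\log n/\HH$, and almost every rearrangement needs that long. The constant $\HH$ is macroscopic: it is the largest entropy of turning choices per unit time that a stationary flow can carry under the fundamental diagram. We prove a similar law for the mileage. Both laws persist, with $\log k$ in place of $\log n$, when vehicles are displaced by at most $k$ vehicle lengths or when $k$ populations have to be separated.
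\end{abstract}

\section{Introduction}

This paper concerns the distance between two traffic states on a road network, understood as the effort needed to pass from one to the other. We ask whether this effort is independent of the scale of observation, and how much of it is due to the fact that drivers are not interchangeable.

On a single road, Di Francesco and Rosini \cite{DR} proved that the first-order Follow-the-Leader (FtL) model converges to the Lighthill--Whitham--Richards (LWR) model as the number of vehicles grows. Cristiani and Sahu \cite{CSahu} extended the FtL model to networks. Cardaliaguet and Forcadel \cite{CF} derived a macroscopic junction condition at a bifurcation, and Cardaliaguet \cite{Ca} did so at a merge with a traffic light.

Briani et al.\ \cite{BCI} used the Wasserstein distance to compare macroscopic states on networks. Cristiani and Saladino \cite{CS} objected that this distance lets one driver stand in for another. They introduced a distance $\Dftl_p$ which adds up the displacements of the individual vehicles. On a single road they proved that it equals the Wasserstein distance and passes to the many-particle limit. On a network they showed by examples that the two distances can disagree, even in the limit.

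As noted in \cite{CS}, the displacements in $\Dftl_p$ need not respect the rules of the road. In particular, vehicles may pass through each other. This freedom is never used on a single road, where both states have the same order. On a network the order changes, and restoring it turns out to be the main part of the effort. We therefore require the rearrangement to be carried out by driving, and we obtain the following picture.
\begin{itemize}
\item \emph{Finitely many populations.} If vehicles of the same population are interchangeable, the effort stays bounded in the many-particle limit.
\item \emph{Distinguishable vehicles.} The worst and the typical effort are proportional to the \emph{logarithm} of $\Dftl_\infty$, measured in vehicle lengths.
\item \emph{Exact constants.} For the time, the constant is the value of a concave maximization problem over stationary macroscopic flows. For the mileage, it depends only on the geometry of the network.
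\end{itemize}

The closest earlier results come from discrete mathematics. Tarjan \cite{Ta} studied sorting with networks of queues and stacks, and Felsner and Pergel \cite{FP} characterized the networks that need $\Theta(n\log n)$ moves. For railway yards, Jacob et al.\ \cite{JMMN} obtained optimal schedules by giving binary codes to the wagons. Pebble motion on graphs, whose worst case was studied by Kornhauser et al.\ \cite{KMS}, takes into account the space occupied by the objects. In that setting Nakamigawa and Sakuma \cite{NS} found the order $\Theta(n^2\log n)$ for the number of moves on two cycles sharing a vertex, and McManamon and Yu \cite{MY} gave bounds for the duration of synchronous motions. To our knowledge, the leading constant was not known for a general network with travel times, finite storage and congestion, either for the worst rearrangement or for a typical one.

The proof has two difficulties. The first is that recording all the turns and all the merging orders counts the relevant entropy twice, so that the direct counting argument gives only half of the lower bound. A loss of this kind is familiar from sorting with stacks in series; see Vatter \cite{Va}. We remove it by recording vehicles only in blocks, and only once every many junctions. The contraction of a permutation to blocks appears in Marcus and Tardos \cite{MT}, and the entropy of a table of blocks in Floyd \cite{Fl}.

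The second difficulty is that an optimal procedure must keep the whole network working near its capacity. We combine radix sorting, in the form of the inverse riffle shuffle of Bayer and Diaconis \cite{BD}, with the random coding method of Shannon \cite{Sh}. We then realize the resulting scheme by trajectories which obey the FtL speed bound.

Section \ref{sec:ingredients} introduces the models and the two constants. Section \ref{sec:compare} defines the ways of comparing states. Section \ref{sec:results} contains the main theorems, their proofs and two examples. Section \ref{sec:conclusions} discusses the scope of the results.

\section{Ingredients}\label{sec:ingredients}

\subsection{Network and FtL model}

The network $\Net$ is a finite, strongly connected directed graph without loops, and it is not a single ring. Parallel roads are allowed, and a two-way street is a pair of roads. A road $e\in E$ goes from the junction $e^-$ to the junction $e^+$ and has length $L_e>0$. We put $\Lambda=\sum_eL_e$ and $L_{\min}=\min_eL_e$. The shortest-path distance on $\Net$, with directions ignored, is denoted by $\DN$.

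The velocity $v\in C^1([0,1])$ satisfies $v'<0$, $v(0)=\vmax$ and $v(1)=0$. We assume that the flux $f(\rho)=\rho v(\rho)$ is concave, and we denote its maximum by $f_{\max}$. There are $n$ vehicles of fixed total length $\M\in(0,\Lambda)$. Their length and their FtL velocity are
\[
\ell=\M/n,\qquad w(\Delta)=v(\ell/\Delta)\quad(\Delta\ge\ell).
\]

Some junctions $J$ are \emph{regulated} and have a capacity $c_J\in(0,f_{\max}]$. These include all the junctions with several incoming and several outgoing roads. Merges and diverges need not be regulated. If $J$ is not regulated we put $c_J=f_{\max}$.

Since $w(\ell)=0$, a bumper-to-bumper queue cannot be formed in finite time, so we consider states with a margin. For $\bar\rho<1$, let $Y_n(\bar\rho)$ be the set of vectors $\mathbf y=(y_1,\dots,y_n)\in\Net^n$ in which each vehicle has distance at least $\ell/\bar\rho$ from the other vehicles and from the junctions. We fix $\bar\rho\in(\M/\Lambda,1)$ and call the elements of $Y_n(\bar\rho)$ \emph{states}.

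\begin{definition}[Legal motion]
A family of Lipschitz trajectories $y_i:[0,T]\to\Net$ is \emph{legal} if the following rules hold.
\begin{itemize}
\item[(R1)] Vehicles follow the direction of the roads. At a junction they may take any outgoing road.
\item[(R2)] $\DN(y_i(t),y_j(t))\ge\ell$ for all $i\ne j$ and all $t$.
\item[(R3)] For a.e.\ $t$, the speed of vehicle $i$ is at most $w(d_i(t))$, where $d_i(t)$ is the length of the shortest directed path from $y_i(t)$ to another vehicle.
\item[(R4)] Successive arrivals at a regulated junction $J$ are at least $\ell/c_J$ apart in time.
\end{itemize}
\end{definition}

\begin{remark}
In \cite{CSahu,CS} drivers look only along their own path, and small overlaps across a junction are tolerated. Our lower bounds use (R2) and (R3) only for vehicles on the same road, together with the facts that speeds are at most $\vmax$ and that two vehicles never occupy the same point. The theorems therefore remain true if (R2) and (R3) are weakened to that extent.
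\end{remark}

\subsection{LWR model and stationary regimes}

On each road, the macroscopic counterpart of a legal motion is the equation $\partial_t\rho+\partial_xq=0$ with $0\le q\le f(\rho)$. The LWR model is the case $q=f(\rho)$. For $q\in[0,\infty)^E$ we write $q_J=\sum_{e^-=J}q_e$. A \emph{regime} is a pair $(\rho,q)\in[0,1]^E\times[0,\infty)^E$ such that
\begin{equation}\label{regime}
q_e\le f(\rho_e),\qquad \sum_{e^+=J}q_e=q_J\le c_J,\qquad \sum_eL_e\rho_e=\M .
\end{equation}
Regimes form a compact convex set. A regime is \emph{interior} if $0<q_e<f(\rho_e)$ and $q_J<c_J$ for all $e$ and $J$. Its \emph{turning probabilities} are then $\pi_e=q_e/q_{e^-}$.

\subsection{Two entropies of a network}

With the convention that terms with $q_e=0$ vanish, let
\[
H(q)=\sum_eq_e\log\frac{q_{e^-}}{q_e},\qquad q\in[0,\infty)^E .
\]
This is the sum, over the junctions, of the flux times the entropy of the turning choice. The function $H$ is continuous, concave and homogeneous of degree one.

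\begin{definition}[Sorting capacity]
The \emph{sorting capacity} of $\Net$ at mass $\M$ is
\[
\HH=\max\{H(q):(\rho,q)\text{ is a regime}\}.
\]
\end{definition}

The second constant is the unique $h>0$ for which the matrix with entries $\sum_{e^-=J,\,e^+=J'}\exp(-hL_e)$ has spectral radius one. It exists because the matrix is irreducible and, as $\Net$ is not a ring, has spectral radius larger than one for $h=0$. The number $h$ is Shannon's capacity of a noiseless channel with symbols of durations $L_e$ \cite{Sh}.

Let $\psi$ be a positive right eigenvector of this matrix. The numbers $\pi_e^*=\exp(-hL_e)\psi_{e^+}/\psi_{e^-}$ add up to one at each junction. If a vehicle drives a distance $\lambda$, the factors $\psi$ telescope along its path, and so
\begin{equation}\label{telescope}
\Big|\sum_{\text{roads entered}}\log\frac1{\pi^*_e}-h\lambda\Big|\le C .
\end{equation}
Roads are counted with multiplicity. Here and below, $C$ and $c$ denote positive constants independent of $n$, of the states and of the motion.

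There is an interior regime with turning probabilities $\pi^*$. Indeed, take $\rho_e=\M/\Lambda$ and let $q$ be a small multiple of the stationary flow of the Markov chain $\pi^*$. Taking convex combinations with this regime, we see that interior regimes are dense. In particular, $\HH$ is positive and is the supremum of $H$ over interior regimes.

\section{Comparing traffic states by driving}\label{sec:compare}

\subsection{Comparing vehicle positions}

A \emph{relabelling} of a state is obtained by permuting its components. The \emph{arrangement} of a state specifies which vehicles are on each road, and in which order. We fix an order of the roads. The \emph{list} of a state enumerates the vehicles road by road, and on each road from front to back.

For two states $\yb,\ys$ and $p\in[1,\infty]$, the distance of Cristiani and Saladino \cite{CS} is
\[
\Dftl_p(\yb,\ys)=\Big(\ell\sum_i\DN(y_i^\flat,y_i^\sharp)^p\Big)^{1/p},
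\]
where the case $p=\infty$ is understood as a maximum. Its minimum over the relabellings of $\ys$ is the Wasserstein distance $W_p$. We define the \emph{driving time} and the \emph{mileage} by
\[
\T(\yb,\ys)=\inf T,\qquad \Lp(\yb,\ys)=\inf\Big(\ell\sum_i\lambda_i^p\Big)^{1/p}.
\]
Both infima are over the legal motions from $\yb$ to $\ys$, and $\lambda_i$ is the distance driven by vehicle $i$. These quantities satisfy the triangle inequality but need not be symmetric. Clearly
\begin{equation}\label{chain}
W_p\le\Dftl_p\le\Lp\le\M^{1/p}\vmax\T .
\end{equation}

\subsection{Comparing populations}

Suppose that the vehicles are divided into $K$ populations. We denote by $\widehat\T$ and $\widehat{\mathcal L}_p$ the minima of $\T$ and $\Lp$ over the relabellings of $\ys$ which exchange only vehicles of the same population. The case $K=1$ is the point of view of the Wasserstein distance, and the case $K=n$ is that of $\Dftl_p$. A state is \emph{segregated} if the members of each population are consecutive in its list.

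\section{Comparing comparisons under the rules of the road}\label{sec:results}

\subsection{Main results}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $k_0$ such that the following holds whenever $k_0\le k\le\Lambda/\ell$.
\begin{itemize}
\item[(i)] All states $\yb,\ys$ with $\Dftl_\infty(\yb,\ys)\le k\ell$ satisfy, for all $p\in[1,\infty]$,
\begin{equation}\label{upper}
\T(\yb,\ys)\le(1+\eps)\frac{\M\log k}{\HH},\qquad
\Lp(\yb,\ys)\le(1+\eps)\frac{\M^{1/p}\log k}{h}.
\end{equation}
\item[(ii)] Fix any state $\ys$, and consider its relabellings $\yb$ with $\Dftl_\infty(\yb,\ys)\le k\ell$. All of them, except for a fraction at most $k^{-\eps n/2}$, satisfy, for all $p\in[1,\infty]$,
\begin{equation}\label{lower}
\T(\yb,\ys)\ge(1-\eps)\frac{\M\log k}{\HH},\qquad
\Lp(\yb,\ys)\ge(1-\eps)\frac{\M^{1/p}\log k}{h}.
\end{equation}
\end{itemize}
\end{theorem}

For $k=\Lambda/\ell$ the condition on $\Dftl_\infty$ is void and $\log k=\log n+O(1)$. Hence the largest driving time, and the driving time of almost every relabelling, are both $(1+o(1))\M\log n/\HH$. Note that all the pairs in (ii) have $W_p=0$.

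\begin{theorem}\label{thm:pop}
Let the vehicles be divided into $K$ populations.
\begin{itemize}
\item[(i)] For fixed $K$, the quantities $\widehat\T$ and $\widehat{\mathcal L}_p$ are bounded uniformly over all large $n$ and all pairs of states.
\item[(ii)] For every $\eps\in(0,1)$ there is $K_0$ with the following property. Let $K\ge K_0$, let the populations have equal size, and let $\ys$ be segregated. Then $\widehat\T$ and $\widehat{\mathcal L}_p$ satisfy \eqref{upper}, with $k=K$, for every state $\yb$. They satisfy \eqref{lower}, with $k=K$, for all the relabellings $\yb$ of any given state, except for a fraction at most $K^{-\eps n/2}$.
\end{itemize}
\end{theorem}

\subsection{Lower bounds}

For a legal motion between two states, let $N_e$ be the number of entries into the road $e$. We call $N=(N_e)$ the \emph{counts} of the motion and put $|N|=\sum_eN_e$.

\begin{lemma}\label{lem:count}
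For every $\eps>0$ there is $C$ such that, for large $n$, the legal motions with a given initial state and given counts $N$ produce at most
\[
\exp\big(H(N)+\eps|N|+Cn\big)
\]
different final arrangements.
\end{lemma}

\begin{proof}
Let $m$ and $g$ be integers to be chosen at the end, and let $n\ge g$. The proof has four steps.

\medskip
(A) \emph{Visits.} A vehicle which crosses $r$ junctions makes $r+1$ visits to roads, numbered $0,\dots,r$. We order the visits to each road as follows: first the initial ones, from front to back, and then the others, by time of entry. Vehicles never meet. Therefore, if two visits to $e$ are both followed by visits to $e'$, the latter are in the same order as the former. Moreover, the final arrangement is given by the order of the last visits of the vehicles.

Mark the visits whose number is a multiple of $m$, and also the last visit of each vehicle. Let $V_e$ be the number of marked visits to $e$, and $V=\sum_eV_e$. Then
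\[
n\le V\le\bar V:=2n+|N|/m .
\]
Enumerate the marked visits road by road, in the above order. Cut this sequence into $B=\lceil V/g\rceil$ consecutive blocks of size $g$, the last one possibly shorter. We have $Bg\le2V$.

\medskip
(B) \emph{Tables.} The \emph{successor} of a marked visit is the next marked visit of the same vehicle. Its \emph{type} is the sequence $\omega=(e_0,\dots,e_j)$ of the roads used from the visit to its successor, both included. A last visit is its own successor and has a type with $j=0$. Let $\Omega$ be the finite set of paths $(e_0,\dots,e_j)$ with $0\le j\le m$. The \emph{table} of the motion consists of the numbers $A_\omega(b,b')$ of marked visits of type $\omega$ which lie in block $b$ and have their successor in block $b'$.

By (A), the successor map is strictly increasing on the visits of a fixed type. This has two consequences. First, the support of $A_\omega$ is a chain in $\{1,\dots,B\}^2$, so it has fewer than $2B$ elements. Second, $A_\omega$ is determined by its row and column sums, which lie in $\{0,\dots,g\}$. For given $(V_e)$, the number of tables is thus at most
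\begin{equation}\label{tables}
(g+1)^{2B|\Omega|}\le\exp\Big(4V|\Omega|\frac{\log(g+1)}g\Big).
\end{equation}

\medskip
(C) \emph{Traces.} Fix $(V_e)$ and the table. The initial state and $(V_e)$ determine the block of the first visit of each vehicle. The \emph{trace} of a vehicle is the sequence of the pairs (type, block of the successor) along its marked visits.

Consider the following random experiment, run independently for each vehicle from its first block. In block $b$, draw the pair $(\omega,b')$ with probability $A_\omega(b,b')/g$ and move to $b'$. Stop after drawing a type with $j=0$. The probabilities in each block add up to at most one, and with the remaining probability the experiment fails. The family of the $n$ traces of any motion with the given table has probability $\exp(-S)$, where
\[
S=\sum A_\omega(b,b')\log\frac g{A_\omega(b,b')}
\]
and the sum is over the nonzero entries. Hence there are at most $\exp(S)$ such families.

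Put $\pi_e=N_e/N_{e^-}$, with $\pi_e=0$ if $N_e=0$, and let $\pi(\omega)=\pi_{e_1}\cdots\pi_{e_j}$. Each entry into a road contributes exactly one factor to these products. Therefore
\[
\sum A_\omega(b,b')\log\frac1{\pi(\omega)}=H(N).
\]
We also have $\sum_{\omega\in\Omega}\pi(\omega)\le(m+1)|E|$, and the entries of the table add up to $V$. Jensen's inequality and the bound on the supports give
\begin{equation}\label{jensen}
\begin{split}
S-H(N)&=\sum A_\omega(b,b')\log\frac{g\,\pi(\omega)}{A_\omega(b,b')}\\
&\le V\log\Big(\frac{2Bg}V\sum_\omega\pi(\omega)\Big)\le V\log\big(4(m+1)|E|\big).
\end{split}
\end{equation}

\medskip
(D) \emph{Conclusion.} The final arrangement is determined by $(V_e)$, by the traces, and by the place of each last visit inside its block. There are at most $g^n$ choices for these places and at most $2^{\bar V+|E|}$ choices for $(V_e)$. Choose $m$ so that $1+\log(8(m+1)|E|)\le\eps m$. Then choose $g$ so that the right-hand side of \eqref{tables} is at most $\exp(V)$. By \eqref{jensen}, the logarithm of the number of arrangements is at most
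\[
H(N)+\eps m\bar V+n\log g+|E|\le H(N)+\eps|N|+Cn. \qedhere
\]
\end{proof}

A motion between two states defines a bijection from the set of initial positions to the set of final positions. We now bound the number of bijections that can be realized with a given effort.

\begin{proposition}\label{prop:growth}
For every $\eps>0$ there is $C$ such that the following holds for large $n$, and for the sets of positions of any two states.
\begin{itemize}
\item[(i)] Legal motions with $\frac1n\sum_i\lambda_i\le\lambda$ realize at most $\exp\big(n[(1+\eps)h\lambda+C]\big)$ bijections.
\item[(ii)] Legal motions of duration at most $T$ realize at most $\exp\big(n[(1+\eps)\HH T/\M+C]\big)$ bijections.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases we first bound $H(N)$.

(i) Gibbs' inequality at each junction and \eqref{telescope} give
\[
H(N)\le\sum_eN_e\log(1/\pi_e^*)\le n(h\lambda+C).
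\]

(ii) Consider a motion of duration $T$. At time $t$, let $\Delta_1,\dots,\Delta_j\ge\ell$ be the gaps between consecutive vehicles in the interior of $e$, and put $r_e(t)=j\ell/L_e\in[0,1]$. We have $\ell w(\Delta)=\Delta f(\ell/\Delta)$. Since $f$ is concave and $f(0)=0$, rule (R3) yields
\[
\ell\sum_{y_i\in e}\dot y_i\le\ell\vmax+\sum_{\iota=1}^j\Delta_\iota f(\ell/\Delta_\iota)\le\ell\vmax+L_ef(r_e(t)).
\]
Let $\rho_e$ be the time average of $r_e$, and put $q=\ell N/T$. The road $e$ is fully traversed at least $N_e-n$ times. Integrating in time and using concavity again, we obtain
\[
q_e\le f(\rho_e)+\frac{\ell\vmax}{L_e}+\frac\M T .
\]
Counting vehicles gives
\[
\Big|\sum_{e^+=J}q_e-q_J\Big|\le\frac\M T,\qquad \Big|\sum_eL_e\rho_e-\M\Big|\le C\ell .
\]
At regulated junctions, (R4) gives $q_J\le c_J+\ell/T$.

It follows that every limit point of $(\rho,q)$ as $n,T\to\infty$ satisfies \eqref{regime}. At an unregulated junction the bound $q_J\le f_{\max}$ is automatic in the limit, because $q_J$ is the flux of a single road. By compactness there is $T_0$ such that $H(q)\le(1+\eps/2)\HH$ whenever $n$ is large and $T\ge T_0$. Any motion can be prolonged by standing still. Hence every motion of duration at most $T$ satisfies
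\[
H(N)\le n\,(1+\eps/2)\,\HH\,(T+T_0)/\M .
\]

To finish both cases, note that $|N|\le X:=n(1+\lambda/L_{\min})$, where $\lambda=\vmax T$ in case (ii). For any $\eps'>0$, the number of possible vectors $N$ is at most $(X+1)^{|E|}\le\exp(\eps'X+C)$. The final arrangement determines the bijection. We conclude by summing the bound of Lemma \ref{lem:count} over $N$, with a sufficiently small $\eps'$ in place of $\eps$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:main} and \ref{thm:pop}]
Call a bijection \emph{cheap} if it is realized by a legal motion with duration at most $(1-\eps)\M\log k/\HH$, or with $\frac1n\sum_i\lambda_i\le(1-\eps)\log k/h$. By H\"older's inequality, a failure of \eqref{lower} for some $p$ produces a cheap bijection. By Proposition \ref{prop:growth}, applied with $\eps/4$, there are at most $C^nk^{(1-3\eps/4)n}$ cheap bijections.

For Theorem \ref{thm:main}(ii), cut the roads into $B\le(1+|E|)\Lambda/(k\ell)$ pieces of length at most $k\ell$. Let $n_1,\dots,n_B$ be the numbers of vehicles of $\ys$ in these pieces. Permutations inside the pieces give
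\[
\prod_bn_b!\ \ge\ \prod_b(n_b/\mathrm e)^{n_b}\ \ge\ \Big(\frac n{\mathrm eB}\Big)^n\ \ge\ (ck)^n
\]
relabellings with $\Dftl_\infty\le k\ell$. Distinct relabellings require distinct bijections. The exceptional fraction is therefore at most $(C/c)^nk^{-3\eps n/4}$, which is at most $k^{-\eps n/2}$ for large $k$.

For Theorem \ref{thm:pop}(ii), each cheap bijection serves $((n/K)!)^K$ of the $n!$ relabellings. Since $n!/((n/K)!)^K\ge(K/\mathrm e)^n$, the same computation applies.
\end{proof}

\subsection{Upper bounds}

We begin with the rearrangements that take a bounded time. They will open and close the sorting procedure.

\begin{lemma}\label{lem:bounded}
For every $\bar\rho<1$ and every $R$ there is $C$ such that the following holds for large $n$. Let $\yb,\ys\in Y_n(\bar\rho)$. Suppose that the vehicles can be divided into $R$ groups, each of which lies on a single road in $\yb$, lies on a single road in $\ys$, and has the same order in both. Then $\T(\yb,\ys)\le C$.
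\end{lemma}

\begin{proof}
Fix $\rho'\in(\bar\rho,1)$ and put $s=\ell/\rho'$. A \emph{manoeuvre} is a forward motion with mutual distances at least $s$ and speeds at most $\min\{v(\rho'),\min_Jc_J\}$. Manoeuvres are legal. We call the elements of $Y_n(\rho')$ \emph{parked}. An arrangement can be parked if each road $e$ carries at most $P_e=\lfloor L_e/s\rfloor-1$ vehicles. Each of the operations below is a manoeuvre of bounded duration between parked configurations.

\medskip
(A) \emph{Rotation.} Let $\Gamma$ be a simple directed cycle, of length $|\Gamma|$. Take two parked configurations which agree off $\Gamma$ and have the same cyclic order on $\Gamma$. Lift the positions on $\Gamma$ to the real line, preserving their order, so that each vehicle advances by a distance between $0$ and $3|\Gamma|$. Then interpolate linearly. The gaps on $\Gamma$ remain at least $s$, and the other vehicles are at distance at least $s$ from $\Gamma$.

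Every road lies on a simple cycle. Hence any two parked configurations with the same arrangement can be joined, and from now on we only keep track of arrangements. In (B) and (C) we move a set $S$ of vehicles lying on one road, and we assume that every road has room for $S$ in addition to its other vehicles.

\medskip
(B) \emph{Extraction and insertion.} A \emph{train} is a set of consecutive vehicles on a road. A train $S$ at the front of a road can be driven to the back of any following road $e'$. To do so, first move the vehicles of $e'$ forward. Then let $S$ advance at a common speed, its members stopping on $e'$ at the coordinates $|S|s,\dots,2s,s$.

Now let $S$ be any set of vehicles on a road of a simple cycle $\Gamma$. Since $\Net$ is strongly connected and is not a ring, some road $e'\notin\Gamma$ starts at a junction $J$ of $\Gamma$. Move the vehicles of $e'$ forward. Let all the vehicles on $\Gamma$ make one lap at a common speed, except that the members of $S$ turn into $e'$ and continue to the stopping places above. A member of $S$ which is less than $s$ past $J$ is still moving at the common speed, so all the distances remain at least $s$. This \emph{extraction} makes $S$ a train at the back of $e'$. It preserves the order of $S$ and the arrangement of the other vehicles.

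A manoeuvre remains a manoeuvre when time and all the roads are reversed. Hence a train at the front of a road which enters $\Gamma$, and is not part of it, can be \emph{inserted} into any road of $\Gamma$, with any prescribed interleaving.

\medskip
(C) \emph{Transfer.} We claim that a train $S$ can be moved to any gap of its own road. Choose $\Gamma$ through that road and extract $S$ into $e'$. Rotate $\Gamma$, keeping the number of vehicles on each road, until the chosen gap is at $J$. Rotate a simple cycle through $e'$ so that $S$ passes from the back of $e'$ to the front of the preceding road, while the other vehicles return to their roads. Drive $S$ across $J$ onto $\Gamma$. A last rotation of $\Gamma$ restores the other vehicles and proves the claim.

A train can thus reach the front of its road and cross the next junction. Repeating this, it can reach the front of any road. Together with (B), this shows that any set $S$ on one road can be transferred to any road, with any interleaving. The transfer preserves the order of $S$ and the arrangement of the other vehicles.

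\medskip
(D) \emph{Conclusion.} Fix an integer $Q>\M/((\rho'-\bar\rho)L_{\min})$. Divide each group, of size $G$ say, into portions of sizes $\lfloor jG/Q\rfloor-\lfloor(j-1)G/Q\rfloor$, $j=1,\dots,Q$. In stage $j$, transfer the $j$-th portion of each group to its road in $\ys$. Interleave it so that the vehicles already transferred to that road are in the order of $\ys$.

After each stage, the load of a road exceeds a convex combination of its initial and final loads by at most $R$. A stage moves at most $n/Q+R$ vehicles. The room needed on $e$ is therefore at most $\bar\rho L_e/\ell+n/Q+2R$, which is less than $P_e$ for large $n$. After $QR$ transfers we reach the arrangement of $\ys$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}(i)]
Exchange vehicles in $\ys$ so that each population has the same order in the two lists. Group the vehicles by population, initial road and final road. Then apply Lemma \ref{lem:bounded} and \eqref{chain}.
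\end{proof}

The next result says that every interior regime can be used to sort at the rate $H(q)$.

\begin{proposition}\label{prop:sort}
Let $(\rho,q)$ be an interior regime with turning probabilities $\pi$. Fix $\eps>0$ and $R$, and let $K$ be sufficiently large. Let $\yb,\ys$ be states. Suppose that each vehicle has a key $(a,j)\in\mathbb N\times\{0,\dots,K-1\}$, and that
\begin{itemize}
\item[(K1)] each value of $j$ is carried by at most $n/(K-1)$ vehicles;
\item[(K2)] the keys are lexicographically nondecreasing along the list of $\ys$;
\item[(K3)] the vehicles can be divided into $R$ groups, in each of which $a$ is nondecreasing along the list of $\yb$.
\end{itemize}
Then there is a legal motion from $\yb$ to $\ys$, up to exchanges of vehicles with equal keys, of duration at most $(1+\eps)\M\log K/H(q)$. In this motion every vehicle satisfies
\begin{equation}\label{pathcost}
\sum_{\text{roads entered}}\log\frac1{\pi_e}\le(1+\eps)\log K .
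\end{equation}
\end{proposition}

\begin{proof}
By (K1), $n\ge K-1$, so $n$ is large too. The proof has six steps.

\medskip
(A) \emph{Parameters.} Let $\rho_*$ be a maximum point of $f$, and put $u_*=v(\rho_*)$ and $u_e=q_e/\rho_e$. For $0<z<u$, the condition $u<v(z/u)$ is equivalent to $z<f(z/u)$. For fixed $z\in(0,f_{\max})$, the speeds $u$ which satisfy it form an interval, by concavity, and this interval contains $u_*$. The condition therefore holds on the compact set
\[
\mathcal P=\{(u_*,q_J):J\text{ a junction}\}\cup\{(u,q_e):e\in E,\ u\text{ between }u_e\text{ and }u_*\}.
\]
Choose $\eta\in(0,1)$, with $\eta<\eps/10$, so small that $(1+\eta)q_J\le c_J$ for all $J$ and, for some $\rho'<1$,
\begin{equation}\label{margin}
\frac{(1+\eta)z}{(1-\eta)u}\le\rho',\qquad
(1+\eta)u\le v\Big(\frac{(1+\eta)z}{(1-\eta)u}\Big)\qquad\text{for all }(u,z)\in\mathcal P .
\end{equation}

For small $\delta>0$, choose a continuous speed profile $U_e$ on $[0,L_e]$ with values between $u_e$ and $u_*$. We require $U_e=u_*$ within distance $\delta$ of the two ends, and $U_e=u_e$ on $[2\delta,L_e-2\delta]$. For a time step $\theta>0$ put
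\[
\tau_e=\int_0^{L_e}\frac{dx}{U_e(x)},\qquad m_e=\lceil\tau_e/\theta\rceil,\qquad \M'=\theta\sum_em_eq_e .
\]
Since $\sum_eq_eL_e/u_e=\M$, we have $\M'=\M+O(\delta+\theta)$. We fix first $\delta$ and then $\theta$ so that
\begin{equation}\label{small}
|\M'/\M-1|\le\eta/10,\qquad 2\vmax\theta/\delta\le\eta/4 .
\end{equation}
None of these parameters depends on $n$ or $K$.

\medskip
(B) \emph{Itineraries.} Give the road $e$ the \emph{cells} $(e,1),\dots,(e,m_e)$. Consider the Markov chain which runs through these cells in order, and then jumps to $(e',1)$ with probability $\pi_{e'}$, for each road $e'$ leaving $e^+$. The chain is irreducible. Its invariant law is $\mu(e,\cdot)=\theta q_e/\M'$, and its entropy per step is $\gamma=\theta H(q)/\M'>0$. Put
\[
r=\lceil(1+3\eta)\log K/\gamma\rceil .
\]
A \emph{word} is a trajectory $\xi=(\xi_0,\dots,\xi_r)$ of the chain. Let $\mathbb P(\xi)$ be its probability when the initial law is $\mu$. By the ergodic theorem, with probability tending to one as $K\to\infty$,
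\begin{equation}\label{typical}
(1+\eta)\log K\le-\log\mathbb P(\xi)\le(1+5\eta)\log K .
\end{equation}

Draw $K'=\lceil(1+\eta/10)K\rceil$ independent words. The probability that a given one violates \eqref{typical} or equals another one is at most $o(1)+K'K^{-1-\eta}=o(1)$. By Markov's inequality, with probability tending to one, at least $K$ of the words are distinct and satisfy \eqref{typical}.

The number of words which occupy a given cell $\chi$ at a given time is binomial with mean $K'\mu(\chi)$. By Chebyshev's inequality, it exceeds $(1+\eta/4)K\mu(\chi)$ with probability $O(1/K)$. There are only $O(\log K)$ pairs of a cell and a time. We can therefore fix $K$ distinct words satisfying \eqref{typical}, at most $(1+\eta/4)K\mu(\chi)$ of which occupy any cell $\chi$ at any time.

Order the cells lexicographically, using the order of the roads. Order the words by comparing their cells at the \emph{last} time at which they differ, and number them $0,\dots,K-1$ in this order. A vehicle with key $(a,j)$ will follow word $j$. The vehicles in one cell at one time will form a train. By (K1) and \eqref{small}, for large $K$,
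\begin{equation}\label{size}
\text{each train on $e$ has at most }(1+\eta/2)\,\theta q_e/\ell\text{ vehicles.}
\end{equation}

\medskip
(C) \emph{Order.} At time $0$, order each train by $a$, breaking ties by the list of $\yb$. In each step, the trains in the last cells of the roads entering $J$ cross $J$ in single file. Their vehicles cross in order of increasing $a$. Ties are broken first by the order of the incoming roads, and then by the order in the train. Each outgoing train inherits the order of crossing.

By induction, every train is ordered by $a$. The rule therefore never asks a vehicle to overtake another one. Now take two vehicles in the same train at time $r$, with the same $a$ and different words. At the last time at which their words differ, they occupy the last cells of two different roads entering the same junction. Their order is then set by the order of these two roads, and it never changes afterwards. By our numbering of the words, \emph{at time $r$ every train is ordered by the keys $(a,j)$}.

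\medskip
(D) \emph{Trajectories.} Define the headways
\[
\sigma_J=\frac\ell{(1+\eta)q_J},\qquad \sigma_e=\frac\ell{(1+\eta)q_e},
\]
and note that $\sigma_e\ge\sigma_{e^\pm}$. Step $\kappa$ takes place in the time interval $[\kappa\theta,(\kappa+1)\theta]$, for $\kappa=0,\dots,r-1$. The $\iota$-th vehicle to cross $J$ in this step does so at time $\kappa\theta+\iota\sigma_J$, and we call $\iota\sigma_J$ its \emph{crossing phase}. The $\iota$-th vehicle of a train on $e$ has \emph{cruising phase} $\iota\sigma_e$. By \eqref{size} and \eqref{regime}, for large $n$, these phases lie in $[\sigma_J,\theta-\sigma_J]$ and in $[\sigma_e,\theta-\sigma_e]$ respectively.

A vehicle which enters $e$ in step $\kappa$ leaves it in step $\kappa+m_e$. A vehicle which starts in the cell $(e,\iota)$ is regarded as having entered in step $-\iota$. An entry before time $0$, or an exit after time $r\theta$, is called \emph{fictitious}, and we take its phase to be the cruising phase.

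Consider a vehicle which enters $e$ in step $\kappa$ with phase $\alpha$, and leaves it with phase $\beta$. It passes the point $x\in[0,L_e]$ at time
\[
t(x)=\kappa\theta+\int_0^x\frac{dx'}{U_e(x')}+\phi(x).
\]
Here $\phi$ equals the cruising phase on $[\delta,L_e-\delta]$. It is continuous, and affine on each of the two remaining intervals, with $\phi(0)=\alpha$ and $\phi(L_e)=\beta+m_e\theta-\tau_e$. The values $t(0)$ and $t(L_e)$ are the prescribed crossing times. Since $|\phi'|\le2\theta/\delta$, by \eqref{small} the speed at $x$ lies between $(1-\eta/2)U_e(x)$ and $(1+\eta/2)U_e(x)$. We restrict these trajectories to $[0,r\theta]$.

\medskip
(E) \emph{Legality.} Rules (R1) and (R4) hold by construction. For two successive vehicles on $e$, consider the difference of their passage times. It is at least $\sigma_{e^-}$ at $x=0$, at least $\sigma_e$ on $[\delta,L_e-\delta]$, and at least $\sigma_{e^+}$ at $x=L_e$. It is affine in between. Hence it is at least $\sigma_J$ within distance $\delta$ of an end $J$. Moreover, two actual crossings of $J$ are at least $\sigma_J$ apart, and a fictitious crossing is at least $\sigma_J$ away from $[0,r\theta]$.

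Let vehicle $i$ be at the point $x$ of $e$. Put $(u,z)=(u_*,q_J)$ if $x$ is within distance $\delta$ of an end $J$, and $(u,z)=(U_e(x),q_e)$ otherwise. Let
\[
\sigma=\frac\ell{(1+\eta)z},\qquad d^*=(1-\eta)u\sigma=O(\ell).
\]
For large $n$, all the speeds within distance $d^*$ of $x$ are at least $(1-\eta)u$. A vehicle ahead on the same road passed $x$ at least $\sigma$ earlier, so it is at least $d^*$ ahead. If the next junction is closer than $d^*$, a vehicle beyond it crossed at least $\sigma$ before $i$ will cross, so it is also at least $d^*$ ahead. Thus $d_i\ge d^*\ge\ell/\rho'$, and \eqref{margin} gives
\[
w(d_i)\ge v(\ell/d^*)\ge(1+\eta)u\ge\dot y_i .
\]
This is (R3).

For (R2) it remains to consider two vehicles on different roads which both enter, or both leave, a junction $J$. At least one of them is at least $\sigma_J$ away in time from its crossing. Its distance from $J$ is then at least $(1-\eta)u_*\sigma_J\ge\ell/\rho'$. This proves (R2). At the times $0$ and $r\theta$, every vehicle has at least this distance from the junctions. The motion therefore starts and ends in $Y_n(\rho')$.

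\medskip
(F) \emph{Conclusion.} Refine the groups of (K3) according to the road in $\yb$ and the initial cell. Each of the resulting groups has the same order in $\yb$ and in its train, and their number is bounded. Lemma \ref{lem:bounded}, with $\max\{\bar\rho,\rho'\}$ in place of $\bar\rho$, joins $\yb$ to the start of our motion in bounded time.

Next, exchange vehicles with equal keys in $\ys$ so that they appear in the order of the list at time $r\theta$. By (K2) and step (C), the vehicles with a given final cell and a given road in $\ys$ have the same order in both configurations. Lemma \ref{lem:bounded} joins the end of our motion to $\ys$ in bounded time.

The total duration is at most
\[
r\theta+C\le(1+3\eta)\M'\frac{\log K}{H(q)}+C .
\]
In a bounded time a vehicle enters a bounded number of roads. By \eqref{typical}, the sum in \eqref{pathcost} is therefore at most $(1+5\eta)\log K+C$. Both claims follow for large $K$.
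\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:pop}]
For the time, we use Proposition \ref{prop:sort} with an interior regime such that $H(q)$ is close to $\HH$. For the mileage, we use it with an interior regime whose turning probabilities are $\pi^*$. Then \eqref{pathcost} and \eqref{telescope} bound every $\lambda_i$, and so $\Lp$ for all $p$. It remains to choose the keys.

For Theorem \ref{thm:pop}(ii), take $a=0$ and let $j$ number the populations in the order of the list of $\ys$.

For Theorem \ref{thm:main}(i), put $A=\lceil n/k\rceil$ and $K=\lceil n/A\rceil$. Then
\[
\frac k{1+\Lambda/\M}\le K\le k+1,\qquad A<\frac n{K-1}.
\]
Write the rank of each vehicle in the list of $\ys$, counted from $0$, as $aK+j$ with $0\le j<K$. The keys are distinct, $a<A$, and (K1) and (K2) hold. We check (K3) with a bounded $R$.

If $k\ell\ge L_{\min}$, then $A$ is bounded, and we group the vehicles by $a$. Suppose that $k\ell<L_{\min}$. A vehicle which has different roads in the two states lies, in $\ys$, within $k\ell$ of an end of its road. The ranks of these vehicles lie in $2|E|$ intervals of length at most $k+1$. They carry a bounded number of values of $a$, and we group them by $a$.

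Each remaining vehicle is displaced by at most $k\ell$ along its road. If two such vehicles on the same road have opposite orders in the two states, they are within $2k\ell$ of each other in $\ys$. Their ranks then differ by at most $2k$, so their values of $a$ differ by less than a fixed integer $R_0$. We group these vehicles by their road and by $a$ modulo $R_0$. In each such group $a$ is nondecreasing along the list of $\yb$, which proves (K3).
\end{proof}

\subsection{Examples}

\begin{example}[fastest and shortest rearrangements]
Let a road of length $1$ lead from a merge to a diverge, and let two roads of lengths $1$ and $3$ lead back. Take $v(\rho)=1-\rho$ and no regulated junction.

The equation for $h$ is $\exp(-2h)+\exp(-4h)=1$. Hence $h=\frac12\log\varphi$, where $\varphi$ is the golden ratio. A typical relabelling requires a mean distance of $(2+o(1))\log_\varphi n$ per vehicle. Our procedure attains it by sending a fraction $1/\varphi$ of the traffic to the shorter road.

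For the time, note that $H(q)\le\frac14\log2$. Equality requires flux $\frac14$ on the first road and flux $\frac18$ on each of the others. This is possible exactly when $|\M-\frac52|\le\sqrt2$. In that range the driving time of a typical relabelling is $(4\M+o(1))\log_2n$, and the procedure splits the traffic evenly.
\end{example}

\begin{example}[close states which are far apart]
In the soft counterexample of \cite{CS}, neighbouring vehicles exchange places, so that $W_p=0$ and $\Dftl_p\to0$. Let us exchange vehicles over a slightly longer range, by taking $k=\sqrt n$ in Theorem \ref{thm:main}(ii). We still have $W_p=0$ and $\Dftl_p=O(n^{-1/2})$. Yet for almost every such pair the driving time is $(\frac12+o(1))\M\log n/\HH$. This is half of the largest driving time between any two states.
\end{example}

\section{Conclusions}\label{sec:conclusions}

When a rearrangement has to be driven, its cost stays bounded in the many-particle limit as long as a fixed number of populations is distinguished. Distinguishing all the vehicles adds the entropy $\ell\log n!\sim\M\log n$. A network removes this entropy at the rate $\HH$ per unit time, or $h$ per unit of total mileage, and for almost all rearrangements it cannot do better. The distances $W_p$ and $\Dftl_p$ remain bounded and do not detect this term. The macroscopic model nevertheless determines its coefficient, through the regimes \eqref{regime}.

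The results concern the leading order, for single-lane roads, a concave flux and fully coordinated drivers. For populations, we have found the sharp constant when the target is segregated. The case of two arbitrary mixed states is not settled here.

\end{document}
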